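# Ridge-Separable Sampling in Matrix Multiplication Time Using Higher Order Elliptic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the arithmetic cost of sampling from a log-concave density on $\mathbb R^d$ whose potential is a sum of $r$ ridge functions. This class contains uniform distributions on polytopes, truncated Gaussians and posteriors of generalized linear models. Langevin methods are efficient when the potential is smooth and well conditioned. Otherwise, known guarantees rely on long random walks and are polynomially slower than optimization on the same data.

For convex piecewise polynomial ridge functions, hard constraints included, we sample to total variation error $\varepsilon$ from a cold start in $r^2d^{\omega-2+o(1)}$ operations, where $\omega$ is the matrix multiplication exponent. The suppressed factors are polynomial in the description size of one ridge function and polylogarithmic in $r$, $1/\varepsilon$ and the scale of the instance. In particular, every polytope with $O(d)$ facets can be sampled in time $d^{\omega+o(1)}$, the cost of solving a dense linear system. Our method combines an infinite-order elliptic analogue of Langevin dynamics, which turns sampling into one Euclidean projection, with a convex solver that needs only polylogarithmically many matrix inversions.

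## 1 Introduction

Many sampling problems in statistics and convex geometry have a target of the form

$$
p^*(x)\propto e^{-U(x)},\qquad U(x)=\sum_{i=1}^r\phi_i(\theta_i^\top x),\qquad x\in\mathbb R^d, \tag{1}
$$

with unit vectors $\theta_i$ and convex functions $\phi_i:\mathbb R\to(-\infty,\infty]$. Logistic losses give Bayesian logistic regression. Functions that vanish on an interval and are infinite outside it give the uniform distribution on a polytope.

Mahajan, Zhang, Liang and Liu (2025) exploit this structure with Langevin dynamics of arbitrary order. Raising the order makes trajectories smoother, so that they can be stored using few polynomial coefficients. Their constants depend on the condition number, on derivatives of the $\phi_i$ and on the spectrum of the design matrix, and they leave the dependence on the condition number open. These quantities can be very large for regression posteriors, and the condition number is infinite for polytopes.

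When the $\phi_i$ are quadratic, conditioning is no obstacle: one matrix factorization gives an exact sample. Linear programs can also be solved in about the time of a matrix multiplication, with only logarithmic dependence on conditioning. This leads to the question studied here:

> *Can a general ridge-separable target, however ill conditioned or nonsmooth, be sampled as cheaply as a Gaussian?*

We show that it can, when $r$ is comparable to $d$ and each ridge function has a short description. Our contributions are the following.

- We give a sampler for (1) that uses $\widetilde O(r^2d^{\omega-2+o(1)})$ operations. It needs no warm start, feasible point, rounding or smoothness.
- We carry the idea of raising the order from Langevin dynamics to the Parisi–Sourlas equation, in which time is two-dimensional. At infinite order, polylogarithmically many coefficients per coordinate suffice, even with hard constraints. A sample is read off from one projection of a Gaussian matrix onto a convex set.
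- We compute this projection with an algorithm that intersects an affine space with a product of low-dimensional convex sets, given only by membership oracles. It uses polylogarithmically many matrix inversions and nearly quadratic additional work.

Table 1 compares the bounds. For $r\asymp d$, reading the design matrix once per step already makes each listed walk bound at least cubic.

**Table 1.** Bounds for targets of the form (1). The exponents for Jia et al. are as quoted by Kook (2026).

| Method | Targets | Bound |
|---|---|---|
| Mahajan et al. (2025), order $K$ | smooth, well conditioned | $\widetilde O(\max\{\sqrt r,d^{\frac1{2K-2}}\}\varepsilon^{-\frac1{K-1}})$ gradients, in $W_2$ |
| Guo et al. (2026) | smooth, condition number $\kappa$ | $\kappa(d+\kappa+1/\varepsilon)^{o(1)}$ gradients, from the mode |
| Kannan and Narayanan (2012) | polytopes | $\widetilde O(rd)$ steps, warm start |
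| Lu (2026) | polytopes | $\widetilde O(d^2)$ steps |
| Gu et al. (2026) | polytopes | $\widetilde O(r)$ iterations |
| Jia et al. (2026) | polytopes | $rd^{3.7}$ operations to round, then $rd^{2.26}$ per sample |
| **Theorem 1** | **Assumptions 1–2, including all polytopes** | $\widetilde O(r^2d^{\omega-2+o(1)})$ **operations in total** |

### 1.1 Related work

The closest conceptual predecessor is the dimensional reduction of Parisi and Sourlas (1979): the solution of a certain elliptic equation in the plane has a Gibbs measure as its one-point law. Rigorous versions are due to Klein, Landau and Perez (1984) and Albeverio, De Vecchi and Gubinelli (2020). We need a quantitative, finite-dimensional version with hard constraints, and we prove it directly. Sampling by solving a randomly perturbed optimization problem also appears in Papandreou and Yuille (2011).

In optimization, Cohen, Lee and Song (2019) solve linear programs in what was then matrix multiplication time. Lee, Song and Zhang (2019) extend this to blocks of constant dimension with explicit barriers. Both bounds contain further terms that dominate when $\omega$ is small. For linear programs these terms were recently removed in [LP26]. That work avoids inverse updates, which suggested our use of a fixed projector throughout each phase. Our blocks are curved, have growing dimension and come without explicit barriers, so these solvers do not apply as stated.

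Our solver follows the projection-and-rescaling pattern of Chubanov (2015). Its inner loop uses the single-entry estimators of Carmon, Jin, Sidford and Tian (2020) and the treatment of constraints of Cutkosky and Orabona (2018).

For smooth ridge-separable targets, high-order methods go back to Lee, Song and Vempala (2018) and Mou et al. (2021). For well-conditioned targets, subpolynomially many gradient queries suffice (OpenAI, 2026a; Guo et al., 2026). We claim no improvement in that regime.

### 1.2 Organization

Section 2 fixes the model and assumptions. Section 3 describes the dynamics, its discretization and the sampler. Section 4 states the results and outlines their proofs. Section 5 discusses limitations, and the appendices contain the full proofs.

## 2 Preliminaries

**Definition 1 (Arithmetic complexity).** We count arithmetic operations, comparisons, elementary functions, and uniform or Gaussian random draws, all on real numbers and at unit cost. Two $n\times n$ matrices can be multiplied, and a positive definite one inverted, in $n^{\omega+o(1)}$ operations.

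**Assumption 1 (Ridge-separable potential).** The potential has the form (1). Each $\phi_i$ is convex and equals $+\infty$ outside a compact interval $I_i$. On $I_i$ it is continuous and is given by at most $D$ polynomial pieces of degree at most $D$.

**Assumption 2 (Scale).** We are given $B\ge2$ such that $I_i\subset[-B,B]$ and $|\phi_i|\le B$ on $I_i$. The support of $p^*$ lies in $\mathbb B(0,B)$ and contains a ball of radius $1/B$, whose location is unknown.

Since the support is bounded, $r\ge d$. Only $\log B$ enters our bounds.

**Metrics and notation.** We write $\mathrm{TV}$ for total variation distance and $\mathbb B(x,s)$ for a closed Euclidean ball. The standard Gaussian measure is $\gamma$, and $\gamma_{\mathcal K}$ is $\gamma$ conditioned on $\mathcal K$. Vectors carry the Euclidean norm, coefficient matrices the Frobenius norm, and matrix-valued kernels the operator norm. The notation $\widetilde O$ hides a fixed power of $D\log(rB/\varepsilon)$.

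## 3 Higher-order elliptic dynamics and its discretization

Let $V$ be convex on $\mathbb R^n$, and let $p_V\propto e^{-V}\gamma$. For $K\ge1$, consider a field $X:\mathbb R^2\to\mathbb R^n$ driven by white noise $\xi$:

$$
\Big(1-\frac{\Delta}{4\pi K}\Big)^{K}X+\nabla V(X)=\Big(1-\frac{\Delta}{4\pi K}\Big)^{(K-1)/2}\xi .
$$

For $K=1$ this is a rescaling of the Parisi–Sourlas equation, and $X(0)\sim p_V$ under regularity conditions (Albeverio et al., 2020, Theorem 4). Larger $K$ gives smoother fields. The formal limit $K\to\infty$ is

$$
X+k*\nabla V(X)=g,\qquad k(z)=e^{-\pi|z|^2}, \tag{2}
$$

where the coordinates of $g$ are independent Gaussian fields with covariance $k$. This limit serves only as motivation. Our proofs concern the finite problem defined next.

### 3.1 Discretization

Fix a large integer $\ell$, and set $S=\ell^2$ and $\mathbb T=\mathbb R^2/S\mathbb Z^2$. For $h\in\mathbb Z^2$ with $\|h\|_\infty\le\ell^3$, take weights $c_h\propto e^{-\pi|h|^2/S^2}$ that sum to one. Let $b(z)\in\mathbb R^q$, with $q=(2\ell^3+1)^2$, have coordinates

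$$
\sqrt{c_0},\qquad \sqrt{2c_h}\cos(2\pi h\cdot z/S),\qquad \sqrt{2c_h}\sin(2\pi h\cdot z/S),
$$

with one cosine and one sine for each pair $\pm h\ne0$. Then $\|b(z)\|=1$ and

$$
\langle b(u),b(v)\rangle=c(u-v),\qquad c(z):=\sum_h c_h\cos(2\pi h\cdot z/S).
$$

We represent fields as $Wb(z)$ with $W\in\mathbb R^{n\times q}$. Let $\Xi\in\mathbb R^{n\times q}$ have independent standard Gaussian entries. The discretization of (2) is the optimality condition of

$$
W_V=\arg\min_W\ \tfrac12\|W-\Xi\|^2+\int_{\mathbb T}V(Wb(z))\,dz. \tag{3}
$$

If $V$ is zero on a convex body $\mathcal K$ and infinite elsewhere, the minimizer is

$$
W^*=\operatorname{Proj}_{\mathcal K^\sharp}(\Xi),\qquad \mathcal K^\sharp:=\{W: Wb(z)\in\mathcal K\text{ for all }z\}. \tag{4}
$$

Suppose that $\mathbb B(x_0,1/R)\subset\mathcal K\subset\mathbb B(0,R)$ with $R\ge2$. For accuracy $\varepsilon$ and a large absolute constant $C_*$, we use

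$$
\ell=\Big\lceil C_*\log\frac{nR}{\varepsilon}\Big\rceil,\quad \beta=R(n+2R^2),\quad \sigma=\frac{\varepsilon}{60\beta\sqrt n},\quad \delta=\frac{\varepsilon\sigma}{20\sqrt n}. \tag{5}
$$

**Algorithm 1 (Elliptic projection sampler).**

1. Write $p^*$ approximately as an affine image of $\gamma_{\mathcal K}$, where $\mathcal K\subset\mathbb R^{d+r}$ is defined by $r$ planar constraints (Appendix D).
2. Choose the parameters (5) for accuracy $\varepsilon/2$, and draw $\Xi$.
3. Compute $\widehat W$ within distance $\delta$ of $W^*$, using the solver of Appendix C.
4. Draw $\zeta$ with density proportional to $e^{-\|\zeta\|_1}$. Return the affine image of $\widehat Wb(0)+\sigma\zeta$.

## 4 Main results

**Theorem 1.** *Under Assumptions 1–2, for every $\varepsilon\in(0,1/2)$, Algorithm 1 returns a sample within total variation distance $\varepsilon$ of $p^*$. Its expected number of operations is*

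$$
r^2d^{\omega-2+o(1)}\big(D\log(rB/\varepsilon)\big)^{O(1)}.
$$

**Remark 1.** For polytopes, $D=1$. With $O(d)$ facets the bound is $\widetilde O(d^{\omega+o(1)})$, whatever the value of $\omega$. A recent preprint gives $\omega\le9/4$ (OpenAI, 2026b), although our proofs do not use this.

**Remark 2.** For an invertible square matrix $\Theta$, a sample from $\{x:\|\Theta x-y\|_\infty\le\eta\}$ solves $\Theta x=y$ to accuracy $\eta$. An exponent below $\omega$ at $r=d$ would therefore solve ill-conditioned dense linear systems faster than matrix multiplication.

**Remark 3.** Bayesian logistic regression with any design is covered. The second derivative of $\log(1+e^s)$ is at most $e^{-|s|}$, and is bounded and analytic for $|\operatorname{Im}s|\le2$. Approximate it by Taylor polynomials on unit intervals, and by zero in the tails. Add the error bound to keep it nonnegative, and integrate twice. This gives a convex approximation with error $\varepsilon/r$ and $D=O(\log(rB/\varepsilon))$, which changes the target by $O(\varepsilon)$. A Gaussian prior, truncated to a large box, adds $d$ quadratic ridge functions.

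Theorem 1 rests on two results. The first applies to every convex body.

**Theorem 2.** *Let $\mathbb B(x_0,1/R)\subset\mathcal K\subset\mathbb B(0,R)$ be a convex body in $\mathbb R^n$, with $R\ge2$. Let $\varepsilon\in(0,1/2)$ and use the parameters (5). Suppose that $\|\widehat W-W^*\|\le\delta$ with probability at least $1-\varepsilon/2$, and that $\zeta$ is independent of $(\Xi,\widehat W)$. Then the law of $\widehat Wb(0)+\sigma\zeta$ is within total variation distance $\varepsilon$ of $\gamma_{\mathcal K}$.*

The second result computes the projection.

**Theorem 3.** *Let $C_1,\dots,C_m$ be convex bodies of dimensions at most $q$ and total dimension $N$. Each is given by a membership oracle and a point $o_j$ with $\mathbb B(o_j,1/R)\subset C_j\subset\mathbb B(0,R)$. Let $\mathcal A\subset\mathbb R^N$ be an affine space, given by a point and a basis of its direction space, and let $\delta\in(0,1/2)$.*

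*There is a randomized algorithm that returns either "fail" or a point $y\in\mathcal A$ with $\operatorname{dist}(y_j,C_j)\le\delta$ for all $j$. If $\mathcal A$ meets $\prod_jC_j$, it fails with probability at most $\delta$. It forms $O(\log^2(mR/\delta))$ orthogonal projectors onto block-diagonal images of the direction space. In addition, it uses $m^2(q\log(mR/\delta))^{O(1)}$ operations and oracle calls in expectation.*

**Proof overview.** For Theorem 2, we turn on the potential gradually in (2). The identity $\nabla k(z)=-2\pi zk(z)$ relates the response of the field to the spatial derivative of its correlations. In two dimensions, integrating this relation shows that the law of $X(0)$ changes as a Gibbs measure does. The response decays over distances of order $\sqrt{\log\|\nabla^2V\|}$, so a torus of polylogarithmic size suffices even for an extremely stiff penalty.

For Theorem 3, we enlarge each $C_j$ by a radius $\tau$ and halve $\tau$ in each phase. We maintain block coordinates in which every enlarged set contains a unit ball, while a fixed unknown solution has $\ell_1$ norm nearly linear in $m$. A phase is then a game between two $\ell_1$ balls, solved to relative accuracy about $1/m$. Its matrix is an orthogonal projector, so its rows have Euclidean norm at most one. As a result, about $m^2$ rounds suffice, each reading only two matrix entries.

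Finally, passing from $\mathcal K$ to $\mathcal K^\sharp$ turns each ridge constraint into a block of polylogarithmic dimension. Membership in such a block is a question about polynomials on a two-dimensional torus, which can be decided quickly.

## 5 Discussion

For $r\asymp d$, ridge-separable sampling has the same exponent as the best known algorithms for Gaussian sampling and linear programming. Conditioning enters only through logarithms, and no mixing time estimate is used.

There are several limitations. The inner loop is sequential, so we do not retain the polylogarithmic depth that Mahajan et al. obtain for well-conditioned targets. The powers of the logarithms are large, and we do not analyze bit complexity. For $r\gg d$, the factor $r^2$ can be worse than the bounds for random walks. Ridge functions given only by an evaluation oracle are not covered at this cost. A bound nearly linear in $r$ is a natural next goal.

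## Appendix roadmap

Appendix A proves dimensional reduction for smooth potentials, and Appendix B deduces Theorem 2. Appendix C proves Theorem 3 and can be read independently. Appendix D proves Theorem 1. Appendix E collects three auxiliary lemmas.

## A Dimensional reduction

In this appendix, $\ell$ exceeds an absolute constant and $a=\ell^{-1/2}$, so that $aS=\ell^{3/2}$. All implied constants are absolute. We write $\mathrm{negl}$ for any quantity of absolute value at most $e^{O(\ell)-\ell^{3/2}/4}$.

### A.1 Kernel estimates

**Lemma 4.** *Let $k_{\rm per}(y)=\sum_{h\in\mathbb Z^2}k(y+Sh)$. Then $\|c-k_{\rm per}\|_\infty=O(e^{-\ell^2})$, and for all $y\in\mathbb R^2$,*

$$
|c(y)-k(y)|+|\nabla c(y)-\nabla k(y)|=O(e^{a|y|-aS/2}).
$$

*Proof.* By Poisson summation, $k_{\rm per}$ has Fourier coefficients $S^{-2}e^{-\pi|h|^2/S^2}$. The modes with $\|h\|_\infty>\ell S$ contribute $O(e^{-\ell^2})$ to the function and its gradient. Also $k_{\rm per}(0)=1+O(e^{-S^2})$, so normalization multiplies the retained coefficients by $1+O(e^{-\ell^2})$. Hence $c-k_{\rm per}$ and its gradient are $O(e^{-\ell^2})$.

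For $|y|\le S/2$, the difference $k_{\rm per}-k$ and its gradient are $O(e^{-S^2/2})$. For $|y|>S/2$, it suffices that $c$, $k$ and their gradients are $O(1)$. ∎

Below, $k$ also denotes convolution by $k$ on the plane.

**Lemma 5.** *Let $H(z)$ be a continuous field of symmetric matrices with $0\preceq H\preceq e^\ell I$. There is a continuous kernel $G(z,z')=G(z',z)^\top$ such that*

$$
G+kHG=G+GHk=k,\qquad \|G(z,z')\|=O(e^{\ell-2a|z-z'|}).
$$

*The operator $I+kH$ is invertible on bounded continuous functions. Its inverse has kernel $M(z,du)=I\delta_z(du)-G(z,u)H(u)\,du$, and $Mk=G$. Moreover,*

$$
\int e^{a|z-u|}\|M(z,du)\|\le e^{3\ell}, \tag{6}
$$

$$
\iint M(z,du)\,\partial_jk(u-v)\,M(0,dv)^\top=-2\pi z_jG(z,0). \tag{7}
$$

*Proof.* Put $J=H^{1/2}$. On $L^2$ we have $T:=I+JkJ\succeq I$. Define $G=k-kJT^{-1}Jk$. Symmetry and the two algebraic identities follow by expansion.

For the decay we use the method of Combes and Thomas (1973). For $\mu\in\mathbb C^2$, let $k_\mu(z)=e^{\mu\cdot z}k(z)$ and $T_\mu=I+Jk_\mu J$. For real $\mu$, the Fourier multiplier of $k_\mu$ at frequency $y$ is

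$$
\exp\big(|\mu|^2/4\pi-\pi|y|^2-\mathrm i\,\mu\cdot y\big).
$$

Its real part can be negative only if $|y|>\pi/(2|\mu|)$. For $|\mu|\le2a$, the real part is therefore at least $-2e^{-\pi^3\ell/16}\ge-e^{-\ell}/2$. Thus $\operatorname{Re}T_\mu\succeq I/2$ and $\|T_\mu^{-1}\|\le2$. An imaginary part of $\mu$ conjugates $T_\mu$ by a unitary multiplication operator, so this bound holds whenever $|\operatorname{Re}\mu|\le2a$.

For imaginary $\mu$, conjugation gives

$$
e^{\mu\cdot(z-z')}G(z,z')=\big(k_\mu-k_\mu JT_\mu^{-1}Jk_\mu\big)(z,z').
$$

By analytic continuation this holds for $|\operatorname{Re}\mu|\le2a$. By Cauchy–Schwarz, the right side has norm at most $\|k_\mu\|_\infty+2e^\ell\|k_\mu\|_2^2=O(e^\ell)$. Taking $\mu$ of length $2a$ in the direction $z-z'$ proves the decay.

The decay implies (6). It also allows the algebraic identities to act on bounded functions, where they give $M=(I+kH)^{-1}$ and $Mk=G$.

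For (7), write $\partial_jk(u-v)=-2\pi(u_j-v_j)k(u-v)$. Using $Mk=G$ and symmetry, the terms containing $u_j$ and $v_j$ are respectively $-2\pi(z_jG(z,0)-Q)$ and $-2\pi Q$, where $Q=\int G(z,u)u_jH(u)G(u,0)\,du$. Their sum is (7). ∎

### A.2 The one-point law

**Proposition 6.** *Let $V$ be smooth and convex, with all derivatives of positive order bounded. Suppose that $\|\nabla V\|\le e^\ell$ and $\nabla^2V\preceq e^\ell I$. Then, for every $e^\ell$-Lipschitz function $\psi$,*

$$
\big|\log\mathbb E e^{\psi(W_Vb(0))}-\log\mathbb E_{p_V}e^{\psi}\big|\le e^{-\ell}.
$$

*Proof.* By uniform approximation, we may assume that $\psi$ is smooth.

**Step 1: interpolation.** For $t\in[0,1]$, consider the map $X\mapsto X+t\,k*\nabla V(X)$ on continuous $S$-periodic fields with the supremum norm. Its derivative is $I+kH$ with $H=t\nabla^2V(X)$. By Lemma 5 the inverse has norm at most $e^{3\ell}$. The inverse preserves periodicity because it commutes with lattice translations.

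The Hadamard–Lévy theorem states that a $C^1$ map between Banach spaces whose derivative has a uniformly bounded inverse is a diffeomorphism. Our map therefore has a global inverse, which is $e^{3\ell}$-Lipschitz. Define $X_t$ by

$$
X_t+t\,k*\nabla V(X_t)=\Xi b .
$$

This field is smooth in $(t,\Xi)$, with bounded first and second derivatives in $\Xi$. These bounds justify the differentiations and integrations by parts below. For a smooth function $F$,

$$
\nabla_\Xi F(X_t(z))=\int M(z,du)^\top\nabla F(X_t(z))\,b(u)^\top,\qquad \partial_tX_t=-G\nabla V(X_t). \tag{8}
$$

**Step 2: correlation and response.** Fix $t$ and write $X=X_t$. Let $F$ be the exponential of a smooth Lipschitz function. Define

$$
\Gamma(z)=\mathbb E[V(X(z))F(X(0))],\qquad \mathcal R(z)=\mathbb E[\nabla V(X(z))^\top G(z,0)\nabla F(X(0))],
$$

and let $\bar F=\mathbb E\|\nabla F(X(0))\|$. By (8), $\partial_t\mathbb EF(X_t(0))=-\int_{\mathbb R^2}\mathcal R$.

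Translations act on $b$ by orthogonal matrices, and $\partial_jb=\Omega_jb$ with $\Omega_j$ skew-symmetric. Hence $X$ is stationary, and $\partial_jV(X(z))=\langle\nabla_\Xi V(X(z)),\Xi\Omega_j\rangle$. Apply Gaussian integration by parts in $\Xi$. The term with second derivatives vanishes by skew-symmetry, and (8) gives

$$
\partial_j\Gamma(z)=\mathbb E\Big[\nabla V(X(z))^\top\iint M(z,du)\,\partial_jc(u-v)\,M(0,dv)^\top\,\nabla F(X(0))\Big].
$$

For $|z|\le S/4$, Lemma 4 and (6) show that replacing $c$ by $k$ changes the double integral by $O(e^{6\ell-aS/4})$. Thus, by (7),

$$
\partial_j\Gamma(z)=-2\pi z_j\mathcal R(z)+\mathrm{negl}\cdot\bar F .
$$

Integrate along rays from the origin and average over the angle. By the decay of $G$, the integral of $|\mathcal R|$ over $|z|>S/4$ is $\mathrm{negl}\cdot\bar F$. Therefore

$$
\Gamma(0)-\operatorname*{avg}_{|z|=S/4}\Gamma(z)=\int_{\mathbb R^2}\mathcal R+\mathrm{negl}\cdot\bar F. \tag{9}
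$$

To evaluate the average, use the Gaussian covariance formula

$$
\operatorname{Cov}(Y_1(\Xi),Y_2(\Xi))=\int_0^1\mathbb E\big\langle\nabla Y_1(\Xi),\nabla Y_2(s\Xi+\sqrt{1-s^2}\,\Xi')\big\rangle ds,
$$

where $\Xi'$ is an independent copy of $\Xi$. Take $Y_1=F(X(0))$ and $Y_2=V(X(z))$. By (8), the inner product involves $c(u-v)$ integrated against two kernels that satisfy (6), centered at $z$ and at $0$. Lemma 4 gives $|c(y)|=O(e^{-a|y|}+e^{a|y|-aS/2})$. For $|z|=S/4$, the covariance is consequently $\mathrm{negl}\cdot\bar F$. Stationarity and (9) now yield

$$
\partial_t\mathbb EF(X_t(0))=-\operatorname{Cov}\big(F(X_t(0)),V(X_t(0))\big)+\mathrm{negl}\cdot\bar F. \tag{10}
$$

**Step 3: integration in $t$.** Let $F_t=e^{\psi-(1-t)V}$ and $Z_\psi(t)=\mathbb EF_t(X_t(0))$. Since $\|\nabla F_t\|\le2e^\ell F_t$, equation (10) gives

$$
\frac{d}{dt}\log Z_\psi(t)=\mathbb EV(X_t(0))+\mathrm{negl}.
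$$

Subtract the same identity for $\psi=0$ and integrate. We have $Z_0(1)=1$. Since $X_0(0)\sim\gamma$, we also have $Z_\psi(0)/Z_0(0)=\mathbb E_{p_V}e^\psi$. Hence

$$
\log\mathbb Ee^{\psi(X_1(0))}=\log\mathbb E_{p_V}e^\psi+\mathrm{negl}.
$$

**Step 4: truncation.** By optimality in (3), the field $Y=W_Vb$ satisfies

$$
Y(z)+\int_{\mathbb T}c(z-u)\nabla V(Y(u))\,du=\Xi b(z).
$$

By Lemma 4, $Y+k*\nabla V(Y)$ differs from $\Xi b$ by $O(S^2e^{\ell-\ell^2})$ uniformly. Step 1 then gives $\|Y-X_1\|_\infty=\mathrm{negl}$. Since $\psi$ is $e^\ell$-Lipschitz, the claim follows for large $\ell$. ∎

## B Proof of Theorem 2

Let $\lambda=e^{\ell/4}$ and $V(x)=\lambda\,\mathbb E\operatorname{dist}(x+\lambda^{-3}Z,\mathcal K)$ with $Z\sim\gamma$. This function is convex and $\lambda$-Lipschitz. Gaussian integration by parts bounds all of its higher derivatives and gives $\nabla^2V\preceq\lambda^4I$. Thus Proposition 6 applies. Also,

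$$
0\le V-\lambda\operatorname{dist}(\cdot,\mathcal K)\le\sqrt n/\lambda^2. \tag{11}
$$

**The minimizers are close.** Set $\varrho=\sqrt{10nq/\varepsilon}+2SR$. Let $W_0\in\mathcal K^\sharp$ represent the constant field $x_0$, so that $\|W_0\|=\|x_0\|/\sqrt{c_0}\le2SR$. By Markov's inequality, with probability at least $1-\varepsilon/10$,

$$
\|\Xi\|^2\le10nq/\varepsilon,\qquad\text{and hence}\qquad\|W^*-\Xi\|\le\|W_0-\Xi\|\le\varrho. \tag{12}
$$

Comparing $W_V$ with $W^*$ in (3) gives

$$
\|W_V-\Xi\|^2+2\lambda\int_{\mathbb T}\operatorname{dist}(W_Vb(z),\mathcal K)\,dz\le\|W^*-\Xi\|^2+2S^2\sqrt n/\lambda^2 .
$$

On the event (12), it follows that $\|W_V\|\le3\varrho$ and that the integral is at most $\varrho^2/\lambda$. Since $\|\partial_jb\|=O(1)$, the integrand is $O(\varrho)$-Lipschitz. Its maximum $t$ therefore satisfies $t\min(t/\varrho,1)^2=O(\varrho^2/\lambda)$. For large $C_*$, this gives $t=O((\varrho^4/\lambda)^{1/3})$.

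Put $\alpha=Rt\le1$. Because $\mathbb B(x_0,1/R)\subset\mathcal K$, we have $(1-\alpha)W_V+\alpha W_0\in\mathcal K^\sharp$. Lemma 10 gives

$$
\|W_V-W^*\|\le(nR\ell/\varepsilon)^{O(1)}\lambda^{-1/6}\le\delta
$$

when $C_*$ is large enough.

**The laws are close.** Let $\mathcal L$ be the law of $\sigma\zeta$. We make four comparisons.

1. Outside an event of probability $\varepsilon/2+\varepsilon/10$, we have $\|\widehat W-W_V\|\le2\delta$. A shift of this size changes $\mathcal L$ by at most $2\delta\sqrt n/\sigma=\varepsilon/10$ in total variation.
2. Apply Proposition 6 to $\psi(x)=-\|y-x\|_1/\sigma$ for each $y$. The density of $W_Vb(0)+\sigma\zeta$ is then within a factor $\exp(\pm e^{-\ell})$ of that of $p_V*\mathcal L$. Their distance is at most $e^{-\ell}$.
3. By (11) and Lemma 9, $\mathrm{TV}(p_V,\gamma_{\mathcal K})\le\sqrt n/\lambda^2+\beta/\lambda$.
4. By Lemma 9, $\mathrm{TV}(\gamma_{\mathcal K}*\mathcal L,\gamma_{\mathcal K})\le4\beta\sigma\sqrt{2n}\le\varepsilon/10$.

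For large $C_*$, these errors sum to at most $\varepsilon$. ∎

## C Proof of Theorem 3

Write $C_j^\tau=C_j+\mathbb B(0,\tau)$, and set

$$
\nu=2q^{3/2},\qquad L=\lceil\log_2(8R\sqrt m/\delta)\rceil,\qquad\Lambda=12L^2\sqrt q\,\nu^2m .
$$

We use radii $\tau$ between $2^{1-L}R$ and $2R$. A computation is *cheap* if it takes $(q\log(mR/\delta))^{O(1)}$ operations and oracle calls.

### C.1 Geometry of one block

We use two standard facts (Grötschel, Lovász and Schrijver, 1988, Chapter 4). Let $Q$ be a convex body of dimension at most $q$, with a weak membership oracle and known inner and outer balls. The following tasks take deterministic time polynomial in $q$ and in the logarithms of the radii and the inverse accuracy.

- Approximately minimize a convex function, given by evaluation, over $Q$.
- *Round* $Q$, that is, find a center $s$ and an origin-symmetric ellipsoid $E$ with $s+E\subset Q\subset s+\nu E$. If $Q=-Q$, symmetrization allows $s=0$.

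The first task evaluates distances to $C_j$ and support functions of $C_j$. For $x\in C_j$, it therefore supplies weak membership oracles for $(C_j^\tau-x)\cap(x-C_j^\tau)$ and for the polar $(C_j^\tau-x)^\circ$. Since $\mathbb B(0,\tau)\subset C_j^\tau-x\subset\mathbb B(0,4R)$, rounding either body is cheap.

For $u\in Q$ and $x\in\operatorname{int}Q$, define

$$
\mu_Q(u,x)=1+\|x-u\|_{Q-x},
$$

where $\|\cdot\|_{Q-x}$ is the gauge of $Q-x$.

**Lemma 7.**

1. *The function $\mu_Q(u,\cdot)$ is convex.*
2. *The gauge of $(Q-x)\cap(x-Q)$ at $u-x$ is at most $\mu_Q(u,x)$.*
3. *If $s$ is the center of a rounding of $(Q-x)^\circ$, then $\mu_Q(u,x)\le(1+\nu)(1+\langle s,x-u\rangle)$.*

*Proof.* The number $1/\mu_Q(u,x)$ is the largest $\alpha\in[0,1]$ with $x\in\alpha u+(1-\alpha)Q$. These pairs $(x,\alpha)$ form a convex set. Hence $1/\mu_Q$ is positive and concave in $x$, which proves (1).

Part (2) follows from $\|u-x\|_{Q-x}\le1$.

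For (3), every $p\in(Q-x)^\circ$ can be written as $(1+\nu)s-\nu p'$ with $p'\in(Q-x)^\circ$. Thus $\langle p,x-u\rangle\le(1+\nu)\langle s,x-u\rangle+\nu$. Maximize over $p$. ∎

### C.2 One phase

Fix a solution $u\in\mathcal A\cap\prod_jC_j$. It is used only in the analysis. Call $x\in\prod_jC_j$ *$\tau$-centered* if

$$
\sum_j\mu_{C_j^\tau}(u_j,x_j)\le6L(1+\nu)m .
$$

**Proposition 8.** *Given $\tau$ and $x\in\prod_jC_j$, one projector and an expected $O(m^2)$ cheap computations either report failure or produce $\bar x\in\prod_jC_j$ and $e$ with $\bar x-e\in\mathcal A$. If $x$ is $\tau$-centered, then with probability at least $1-1/(2L)$ they produce a pair such that*

$$
\tfrac12(x+\bar x)\text{ is }\tfrac\tau2\text{-centered},\qquad x_j-Le_j\in C_j^\tau\ \text{ for all }j.
$$

*Proof.* **Coordinates.** Round each body $(C_j^\tau-x_j)\cap(x_j-C_j^\tau)$. Change coordinates in each block so that $x_j=0$ and the inner ellipsoid is the unit ball. We keep the same names for the images of all sets. Thus $0\in C_j$ and $\mathbb B(0,1)\subset C_j^\tau$. If $x$ is centered, Lemma 7(2) gives

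$$
\|u\|_1\le\sqrt q\,\nu\cdot6L(1+\nu)m\le\Lambda .
$$

Form the orthogonal projector $A$ onto the orthogonal complement of the direction space of $\mathcal A$. Then $\mathcal A=\{y:Ay=h\}$ for a known vector $h=Au$. Report failure if $\|h\|>\Lambda$, which cannot happen when $x$ is centered.

**Block responses.** Given a block vector $v_j$ with $\|v_j\|\le2\Lambda$, we compute three vectors deterministically and cheaply. The first two are $\hat x_j\in C_j$ and $n_j$, satisfying

$$
\|\hat x_j\|\le\|v_j\|,\qquad\|n_j\|\le1,\qquad\langle n_j,v_j-u_j\rangle\ge\|v_j-\hat x_j\|-\frac1{32\Lambda\sqrt N}. \tag{13}
$$

To obtain them, approximate the projection of $v_j$ onto $C_j$ to accuracy $\epsilon_0$. A small move toward the center of the inner ball makes the approximation feasible. Then truncate its norm to $\|v_j\|$. Since $0\in C_j$, this preserves both feasibility and accuracy.

The variational inequality for the exact projection gives $\langle v_j-\hat x_j,\hat x_j-u_j\rangle\ge-O(\Lambda\epsilon_0)$. Set $n_j=(v_j-\hat x_j)/\max(\|v_j-\hat x_j\|,\sqrt{\epsilon_0})$. The last inequality in (13) then holds with error $O(\Lambda\sqrt{\epsilon_0})$, so an inverse polynomial $\epsilon_0$ suffices.

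The third vector $s_j$ is the center of a rounding of $(C_j^{\tau/2}-\hat x_j/2)^\circ$. The set $C_j^{\tau/2}=\frac12(C_j+C_j^\tau)$ contains $\mathbb B(\hat x_j/2,1/2)$, so $\|s_j\|\le2$. It also contains $0$, so $\langle s_j,-\hat x_j/2\rangle\le1$. Lemma 7(3) gives

$$
\mu_{C_j^{\tau/2}}(u_j,\hat x_j/2)\le(1+\nu)\big(2+\langle s_j,\hat x_j-u_j\rangle\big). \tag{14}
$$

**Single-entry estimators.** For a vector $z\in\mathbb R^N$ with $\|z\|\le1$, draw an index $i$ with probability $p_i\propto z_i^2+1/N$. Let $Z(z)$ have entry $z_i/p_i$ at $i$ and zeros elsewhere. Since $p_i\ge(z_i^2+1/N)/2$,

$$
\mathbb EZ(z)=z,\qquad\mathbb EZ(z)_i^2\le2\ \text{ for every }i,\qquad\|Z(z)\|_\infty\le\sqrt N. \tag{15}
$$

This applies to $h/\Lambda$ and to every column $A_a$ of the projector. After $O(N^2)$ preprocessing, each draw takes $O(\log N)$ operations.

**The game.** Run two copies of the scheme in Lemma 11 for $T$ rounds, with

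$$
\eta=\frac{m}{1600q^2\Lambda^3},\qquad T=\Big\lceil\frac{8\Lambda\log(6N)}{\eta m}\Big\rceil .
$$

The first copy has weights $w$ and plays $v$, which determines $\hat x$, $n$ and $s$. The second has weights $w'$ and plays $y$. Each round uses fresh randomness as follows.

1. Draw a signed coordinate $(a,\pm)$ in proportion to $w'$, and a uniform block $j$. Put $g=\pm\|w'\|_1Z(A_a)+ms_j$, with $s_j$ placed in block $j$. The first copy receives the loss $\tilde g$, defined in each block $l$ by $\tilde g_l=g_l+\|g_l\|n_l$.
2. Draw a block $j$ in proportion to its total weight $w(j)$, and a uniform coordinate $a$ among its $q_j$ coordinates. The second copy receives the loss $-f$, where
$$
f=\frac{q_j\|w\|_1\hat x_a}{w(j)}Z(A_a)-\Lambda Z(h/\Lambda).
$$

Both losses are formed before either copy is updated. Conditionally on the past,

$$
\mathbb Eg=Ay+s,\qquad\mathbb Ef=A\hat x-h=A(\hat x-u).
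$$

The total weights are at most $2\Lambda$, and $|\hat x_a|\le\|v_j\|\le w(j)$. By (15), each block of $g$ has second moment at most $24q\Lambda^2$ and norm at most $4\Lambda\sqrt N$. Each coordinate of $\tilde g$ and of $f$ therefore has

$$
\text{second moment}\le100q^2\Lambda^2,\qquad\text{absolute value}\le8q\Lambda\sqrt N\le\frac1{2\eta}. \tag{16}
$$

Let $\operatorname{avg}$ denote the average over rounds. We output $\bar x=\operatorname{avg}\hat x$ and $e=A\bar x-h$. Then $\bar x\in\prod_jC_j$ and $\bar x-e\in\mathcal A$.

**Accuracy.** By Lemma 11 and (16), each copy has expected average regret at most

$$
\frac{\Lambda\log(6N)}{\eta T}+200\eta q^2\Lambda^3\le\frac m4 .
$$

The vector $g$ occupies at most two blocks, so (13) gives $\langle g,\hat x-u\rangle\le\langle\tilde g,v-u\rangle+1/4$. Compare the first copy with $u$, and the second with the best point of $\ell_1$ norm at most $\Lambda$. This gives

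$$
\mathbb E\operatorname{avg}\big[\langle s,\hat x-u\rangle+\langle y,A(\hat x-u)\rangle\big]\le m/2,
$$

$$
\Lambda\,\mathbb E\|\operatorname{avg}f\|_\infty-\mathbb E\operatorname{avg}\langle y,A(\hat x-u)\rangle\le m/4 .
$$

The vector $\operatorname{avg}f-e$ is an average of martingale differences. Use (16), the inequality $e^t\le1+t+t^2$ for $|t|\le1$, and the exponential bound for a maximum over $2N$ signed coordinates. They yield

$$
\Lambda\,\mathbb E\|\operatorname{avg}f-e\|_\infty\le\frac{\Lambda\log(2N)}{\eta T}+100\eta q^2\Lambda^3\le\frac m4 .
$$

Add these three inequalities, and apply (14) and Lemma 7(1):

$$
\mathbb E\Big[\frac1{1+\nu}\sum_j\mu_{C_j^{\tau/2}}(u_j,\bar x_j/2)+\Lambda\|e\|_\infty\Big]\le3m .
$$

Both terms are nonnegative. By Markov's inequality, both are at most $6Lm$ with probability at least $1-1/(2L)$. The first bound says that $\bar x/2$, the midpoint of $x$ and $\bar x$, is $\tau/2$-centered. The second gives $\|e_j\|\le6L\sqrt q\,m/\Lambda\le1/L$, so $-Le_j\in C_j^\tau$.

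**Cost.** There are $T=m^2(q\log(mR/\delta))^{O(1)}$ rounds. Store the weights in binary trees of partial sums. A round without rescaling changes at most two blocks of $v$ and two coordinates of $y$, so it is cheap. Maintain the running sum of $\hat x_j$ by recording when block $j$ last changed.

A rescaling requires $O(m)$ cheap computations. Between rescalings, the logarithm of the total weight must rise by $\log2$. By (16), its expected positive increment in one round is at most $20\eta q\Lambda$. The expected number of rescalings is therefore

$$
O(T\eta q\Lambda)=m\,(q\log(mR/\delta))^{O(1)}.
$$

These cost bounds do not use the existence of $u$. ∎

### C.3 Combining the phases

Let $\tau_k=2^{1-k}R$ and $x^0=(o_j)_j$. Since $\|o_j-u_j\|\le\tau_0$, each term in the definition of centeredness is at most $2$. Thus $x^0$ is $\tau_0$-centered. Let $y^0$ be the projection of $x^0$ onto $\mathcal A$, so that $\|y^0-x^0\|\le2R\sqrt m$.

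For $k=0,\dots,L-1$, apply Proposition 8 to $(\tau_k,x^k)$. In the original coordinates, set

$$
x^{k+1}=\tfrac12(x^k+\bar x^k),\qquad y^{k+1}=\tfrac12(y^k+\bar x^k-e^k).
$$

Then $y^L\in\mathcal A$ and

$$
y^L=x^L-\sum_{k<L}2^{k-L}e^k+2^{-L}(y^0-x^0).
$$

With probability at least $1/2$, all phases succeed. Since $x_j^L\in2^{k-L}x_j^k+(1-2^{k-L})C_j$, we then have

$$
x_j^L-2^{k-L}Le_j^k\in2^{k-L}C_j^{\tau_k}+(1-2^{k-L})C_j=C_j^{\tau_L}
$$

for each $k<L$. Averaging over $k$ shows that

$$
\operatorname{dist}(y_j^L,C_j)\le2^{1-L}R(1+\sqrt m)\le\delta/2 .
$$

Estimate these distances to accuracy $\delta/4$, and accept if every estimate is at most $3\delta/4$. Any accepted point is valid, whether or not the instance is feasible. Repeating the procedure $\lceil\log_2(1/\delta)\rceil$ times proves Theorem 3. ∎

## D Proof of Theorem 1

**Lifting to a truncated Gaussian.** We use the standard epigraph lifting. Put $H=2+\log(4r/\varepsilon)$ and

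$$
E_i=\{(s,t):s\in I_i,\ \phi_i(s)\le t\le B+H\}.
$$

Let $n=d+r$, and define $A_i(x,t)=(\theta_i^\top x,t_i)$ on $\mathbb R^n$. Each $A_i$ has orthonormal rows. The body $\bigcap_iA_i^{-1}E_i$ contains a ball of radius $1/B$ and lies in $\mathbb B(0,R_0)$, where $R_0=B+\sqrt r(B+H)$.

On this body, consider the density proportional to $e^{-\sum_it_i}$. Its $x$-marginal is proportional to $e^{-U}$ times a factor in $[1-re^{-H},1]$, so it is within $\varepsilon/4$ of $p^*$. Multiply the density by $e^{-\|(x,t)\|^2/(2v^2)}$, where $v^2=2R_0^2/\varepsilon$. This changes the law by at most another $\varepsilon/4$.

The map $(x,t)\mapsto(x,t)/v+v(0,\mathbf 1)$ sends the resulting law to $\gamma_{\mathcal K}$, where

$$
\mathcal K=\{y:A_iy\in K_i\text{ for all }i\},\qquad K_i=E_i/v+(0,v).
$$

This body satisfies the hypothesis of Theorem 2 with $R=(rB/\varepsilon)^{O(1)}$. We may also assume that $K_i\subset\mathbb B(0,R)$, and that $K_i$ contains a known disc of radius $1/R$.

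We apply Theorem 2 with accuracy $\varepsilon/2$, and use the corresponding $\ell$, $q$, $\delta$ and $\varrho$. It remains to compute $\widehat W$ on the event (12). Outside that event, the algorithm sets $\widehat W=0$.

**The blocks.** We have $W\in\mathcal K^\sharp$ exactly when $A_iW\in K_i^\sharp\subset\mathbb R^{2\times q}$ for all $i$. Since $\|b\|=1$, the set $K_i^\sharp$ contains a ball of radius $1/R$ around a known constant field. By Parseval's identity, its elements have norm at most $R/\min_h\sqrt{c_h}=e^{O(\ell^2)}$.

A matrix $Y$ lies outside $K_i^\sharp$ exactly when $Yb(z)\notin K_i$ for some $z$. Take the cosines and sines of $2\pi z_1/S$ and $2\pi z_2/S$ as variables. The condition becomes an existential sentence in four real variables, involving $O(D)$ polynomials of degree $O(D\ell^3)$. An existential sentence in a fixed number of real variables can be decided using a number of arithmetic operations and comparisons polynomial in its length and degree (Renegar, 1992). Membership therefore costs $(D\ell)^{O(1)}$ operations.

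To handle the objective, introduce a variable $s_{ab}$ for each entry of $W$, with the planar block constraint

$$
(W_{ab}-\Xi_{ab})^2\le s_{ab}\le\varrho^2 .
$$

This block contains the unit disc around $(\Xi_{ab},\varrho^2/2)$. For $\chi\in[0,\varrho^2]$, let $\mathcal A_\chi$ be the affine space

$$
Y_i=A_iW\quad(i\le r),\qquad\sum_{a,b}s_{ab}=\chi .
$$

It meets the product of the blocks exactly when $\chi\ge\|W^*-\Xi\|^2$. There are $m=r+nq$ blocks, each of dimension at most $2q$.

**Computing the projection.** Bisect on $\chi$ to precision $\delta'$, using Theorem 3 with tolerance $\delta'$. Except with probability $O(\delta'\log(\varrho/\delta'))$, no call fails on a feasible instance. We then obtain $\widehat W$ such that

$$
\|\widehat W-\Xi\|^2\le\|W^*-\Xi\|^2+O(nq\varrho\delta'),\qquad\operatorname{dist}(A_i\widehat Wb(z),K_i)\le\delta'\ \text{ for all }i,z .
$$

Since $K_i\supset\mathbb B(A_ix_0,1/R)$, we have $(1-\alpha)\widehat W+\alpha W_0\in\mathcal K^\sharp$ for $\alpha=R\delta'$. By Lemma 10, a choice $\delta'=(\varepsilon/(rB))^{O(1)}$ gives $\|\widehat W-W^*\|\le\delta$. It also keeps the total failure probability, including that of (12), below $\varepsilon/4$. Theorem 2 and the two lifting errors give total variation error at most $\varepsilon$.

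**Cost.** Apart from forming projectors, Theorem 3 uses $\widetilde O(r^2)$ expected operations.

Without the equation for $\sum s_{ab}$, the direction space is the direct sum of two subspaces. The first comes from the variables $s_{ab}$ and the last $r$ rows of $W$. It splits over disjoint groups of blocks, each containing $O(q)$ coordinates. The second comes from the first $d$ rows of $W$ and has dimension $dq$. Block-diagonal changes of coordinates preserve this structure.

The projector onto the first subspace is block diagonal over these groups. Remove the component in that subspace from a basis of the second, obtaining a matrix $F$ of size $O(rq)\times dq$. Add $F(F^\top F)^{-1}F^\top$, and impose the remaining equation by a rank-one correction. Splitting the products into square blocks of size $dq$ takes $\widetilde O(r^2d^{\omega-2+o(1)})$ operations. Only polylogarithmically many projectors are needed, which proves the theorem. ∎

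## E Auxiliary lemmas

**Lemma 9.** *For $\mathcal K$ and $\beta$ as in Section 3.1 and $\lambda>\beta$, the law proportional to $e^{-\lambda\operatorname{dist}(\cdot,\mathcal K)}\gamma$ is within $\beta/\lambda$ of $\gamma_{\mathcal K}$ in total variation. Translating $\gamma_{\mathcal K}$ by $v$ changes it by at most $4\beta\|v\|$.*

*Proof.* The set $\mathcal K_t=\mathcal K+\mathbb B(0,t)$ lies in $x_0+(1+Rt)(\mathcal K-x_0)$. This dilation has Jacobian at most $e^{nRt}$. At points of $\mathcal K$, it increases the Gaussian density by a factor of at most $e^{2R^3t}$. Thus $\gamma(\mathcal K_t)\le e^{\beta t}\gamma(\mathcal K)$, and

$$
\int e^{-\lambda\operatorname{dist}(\cdot,\mathcal K)}d\gamma=\int_0^\infty\lambda e^{-\lambda t}\gamma(\mathcal K_t)\,dt\le\frac{\lambda}{\lambda-\beta}\gamma(\mathcal K).
$$

This proves the first claim.

For the second, we may assume that $t=\|v\|\le1/(4\beta)$. Both measures are dominated by $e^{2Rt}\mathbf 1_{\mathcal K_t}\gamma/\gamma(\mathcal K)$, whose mass is at most $e^{2\beta t}$. Their distance is at most $e^{2\beta t}-1\le4\beta t$. ∎

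**Lemma 10.** *Let $W_0\in\mathcal K^\sharp$ satisfy $\|W_0-\Xi\|\le\varrho$, and let $\alpha\in[0,1]$ and $\eta\in[0,\varrho^2]$. If $(1-\alpha)W+\alpha W_0\in\mathcal K^\sharp$ and $\|W-\Xi\|^2\le\|W^*-\Xi\|^2+\eta$, then*

$$
\|W-W^*\|\le4\varrho\sqrt\alpha+\sqrt\eta .
$$

*Proof.* Let $W'=(1-\alpha)W+\alpha W_0$. The projection inequality and convexity give

$$
\|W'-W^*\|^2\le\|W'-\Xi\|^2-\|W^*-\Xi\|^2\le\eta+\alpha\varrho^2 .
$$

Also $\|W-W'\|=\alpha\|W-W_0\|\le3\alpha\varrho$. ∎

**Lemma 11 (Exponential weights with lazy rescaling).** *Keep $2N$ weights $w_{i,\pm}$, initially equal to $\Lambda/(2N)$, and play $v=w_+-w_-$. On receiving a loss $g$ with $\eta\|g\|_\infty\le1$, multiply $w_{i,\pm}$ by $e^{\mp\eta g_i}$. If the total weight then exceeds $2\Lambda$, rescale it to $\Lambda$. For every such sequence of losses and every $u$ with $\|u\|_1\le\Lambda$,*

$$
\sum_t\langle g^t,v^t-u\rangle\le\frac{\Lambda\log(6N)}\eta+\eta\sum_{t,i}(w^t_{i,+}+w^t_{i,-})(g_i^t)^2 .
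$$

*Proof.* Let $w^*$ consist of the positive and negative parts of $u$. The potential

$$
\Phi(w)=\sum\big(w^*\log(w^*/w)-w^*+w\big)
$$

is nonnegative and initially at most $\Lambda\log(6N)$. Since $e^t\le1+t+t^2$ for $|t|\le1$, a multiplicative update increases it by at most

$$
\eta\langle g,u-v\rangle+\eta^2\sum_i(w_{i,+}+w_{i,-})g_i^2 .
$$

Rescaling from total weight $\theta\Lambda$, with $\theta>1$, increases it by at most $\Lambda(\log\theta-\theta+1)\le0$. Summing over rounds proves the bound. ∎
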